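# Failure and Repair of the Basic HKM Interior-Point Method in the Absence of a Centrality Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-of-convergence results for Newton interior-point methods commonly assume that the duality gap tends to zero and that the iterates remain central. Implementations often just take a fraction $\tau$ of the step to the boundary. We ask whether this rule delivers the two assumptions for the basic HKM method of semidefinite programming, which uses one Newton direction per iteration and a common primal and dual steplength.

It does not. We give a single $3\times3$ problem with a unique, strictly complementary solution on which the method fails for every $\tau\in[0.99,1)$ and every fixed centering parameter in $(0,1)$: from a suitable strictly feasible point, the primal iterates approach a nonoptimal cycle of length three.

The failure can be prevented by the dual Tapia indicator. Suppose that the ratio test also caps the eigenvalues of this indicator at some $\Lambda\in(1,4)$. Then both assumptions hold for every $\tau\in(0,1)$, every fixed centering parameter in $(0,1)$ and every strictly feasible start. The iteration bound is polynomial in the matrix order and in the reciprocal of the initial centrality, with an exponent depending on $\tau$ and $\Lambda$.

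Finally, for every $\tau\in(0,1)$ we give a $2\times2$ problem and an infeasible start on which the uncapped HKM, NT and AHO iterations all converge to an infeasible point.

**Keywords:** Interior-point methods, semidefinite programming, HKM direction, centrality, global convergence, Tapia indicators.

**Abbreviated Title:** The HKM Method without Centrality

**AMS(MOS) subject classifications:** 65K05, 90C22, 90C51

## 1 Introduction

Our subject is the primal-dual semidefinite program: find symmetric $n\times n$ matrices $X$ and $S$ such that

$$X\in X_0+\mathcal L,\qquad S\in C+\mathcal L^\perp,\qquad X,S\succeq0,\qquad X\bullet S=0. \tag{1.1}$$

Here $\mathcal L$ is a subspace of symmetric matrices, $X\bullet S=\operatorname{tr}XS$, and the primal objective is $C\bullet X$. A pair is *strictly feasible* if it satisfies the two affine constraints and $X,S\succ0$.

El-Bakry, Tapia and Zhang [4], sharpening a result of Monteiro and Wright [10], found the exact rate of a generic Newton interior-point method on degenerate linear complementarity problems when the steplengths tend to one and the centering parameters to zero. Their method takes its steplength from a ratio test alone. Their analysis assumes that the gap tends to zero (C1) and that the iterates remain central (C2). In their experiment, enforcing C2 nearly stopped the method, while the unprotected method behaved as the theory predicts. This raises the question whether a positive centering parameter and a ratio test suffice to produce C1 and C2.

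We study this question for (1.1) and the HKM direction of Helmberg, Rendl, Vanderbei and Wolkowicz [5], Kojima, Shindoh and Hara [7], and Monteiro [9], a standard direction in semidefinite programming software. Its classical convergence proofs enforce a neighborhood of the central path or the decrease of a potential function [7, 9, 14]. For linear programming, Kojima, Megiddo and Mizuno [6] gave convergent and polynomial rules that use only the distances to the boundary. Those rules reduce the step fraction when the distances are small.

Several failures of related methods are known. The closest is due to Muramatsu and Vanderbei [11], who showed that primal-dual affine scaling with the HKM direction can converge to a nonoptimal point. That method has no centering term. The same is true of the affine scaling method in Mascarenhas's example [8], where the step fraction is $0.999$. The example of Cartis [2] depends on a second-order corrector, and that of Wächter and Biegler [13] is nonconvex. Alizadeh, Haeberly and Overton [1] observed numerically that the HKM method tolerates steps close to the boundary less well than their own. We know of no earlier example in which the feasible HKM iteration with a common steplength fails although its centering parameter is bounded away from zero.

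We prove that such a failure occurs, for every step fraction in $[0.99,1)$, on the problem

$$\text{minimize } x_3\quad\text{subject to}\quad
\begin{pmatrix}1+x_1&-x_2&x_1\\-x_2&1-x_1&x_2\\x_1&x_2&x_3\end{pmatrix}\succeq0. \tag{1.2}$$

This problem is strictly feasible. Its unique solution, $X=\operatorname{diag}(1,1,0)$ and $S=\operatorname{diag}(0,0,1)$, is strictly complementary.

We then identify what the ratio test is missing. It bounds the eigenvalues of the dual Tapia indicator $(S^k)^{-1}S^{k+1}$ from below only. If it also bounds them from above by a constant in $(1,4)$, then C1 and C2 follow for feasible iterates and centering parameters bounded away from $0$ and $1$. For fixed parameters and a well-centered start, the complexity is polynomial. The step fraction stays constant, and the method evaluates no proximity measure or potential function.

Section 2 states the method. Section 3 constructs the nonconvergent sequence, and Section 4 proves the convergence theorem. Section 5 gives an example with infeasible iterates, and Section 6 records what remains open.

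## 2 A Generic Interior-Point Method

Write $\operatorname{sym}A=(A+A^T)/2$. Fix $\tau\in(0,1)$ and $\Lambda\in(1,\infty]$, and put

$$\delta=1-\tau .$$

### Algorithm 2.1

Start from a strictly feasible pair $(X^0,S^0)$. For $k=0,1,\dots$, with $(X,S)=(X^k,S^k)$:

1. Select $\sigma^k\in(0,1)$ and put $\mu=\sigma^kX\bullet S/n$.
2. Find $\Delta X\in\mathcal L$ and $\Delta S\in\mathcal L^\perp$ such that
$$\Delta X+\operatorname{sym}(X\,\Delta S\,S^{-1})=\mu S^{-1}-X. \tag{2.1}$$
3. Put $X(\alpha)=X+\alpha\Delta X$ and $S(\alpha)=S+\alpha\Delta S$. Let $\alpha^k$ be the largest $\alpha\le1$ for which
$$\delta X\preceq X(\alpha),\qquad \delta S\preceq S(\alpha)\preceq\Lambda S. \tag{2.2}$$
4. Set $(X^{k+1},S^{k+1})=(X(\alpha^k),S(\alpha^k))$.

For $\Lambda=\infty$ the last inequality in (2.2) is absent, and Step 3 is the usual fraction-to-the-boundary rule. We call this the *basic method*. The two conditions of [4] become:

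(C1) $X^k\bullet S^k\to0$.

(C2) $\lambda_{\min}(X^kS^k)/(X^k\bullet S^k)$ is bounded away from zero.

We shall use the following standard facts.

**Lemma 2.1** *System (2.1) has a unique solution, and*

$$X(\alpha)\bullet S(\alpha)=(1-\alpha)X\bullet S+n\alpha\mu. \tag{2.3}$$

*For nonsingular $G$ and $c>0$, the change of variables $(X,S)\mapsto(GXG^T,cG^{-T}SG^{-1})$ takes a step of Algorithm 2.1 to the step for the transformed problem with the same $\sigma^k$.*

**Proof:** For the homogeneous system, the inner product with $\Delta S$ gives $\operatorname{tr}(\Delta S\,X\,\Delta S\,S^{-1})=0$. Hence $\Delta S=0$ and then $\Delta X=0$. Equation (2.3) follows from the inner product of (2.1) with $S$, together with $\Delta X\bullet\Delta S=0$. The last assertion follows by substitution. $\square$

## 3 A Nonconvergent Iteration Sequence

We look for an iteration sequence that repeats itself up to a rotation and a shrinking of part of the dual matrix. The use of a symmetry to produce such a sequence follows Mascarenhas [8]. We first solve a limiting form of the iteration exactly, and then pass to the iteration itself.

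Identify $\mathbb R^2$ with $\mathbb C$, and let $[a,b]$ be the real $2\times2$ matrix of the map $v\mapsto av+b\bar v$. Then

$$[a,b][a',b']=[aa'+b\bar b',\ ab'+b\bar a'],\qquad [a,b]^T=[\bar a,b],\qquad vv^T=\tfrac12[|v|^2,v^2].$$

The trace of $[a,b]$ is $2\operatorname{Re}a$. For real $a$ the matrix is symmetric, with eigenvalues $a\pm|b|$.

For $z>0$ and $\beta\in\mathbb C\setminus\{0\}$, let $\mathcal P(z,\beta)$ be the problem of minimizing $h$ over the positive semidefinite matrices

$$X(y,h)=\begin{pmatrix}[z,\beta\bar y]&y\\y^T&h\end{pmatrix},\qquad y\in\mathbb C,\quad h\in\mathbb R.$$

Problem (1.2) is $\mathcal P(1,1)$. We have $C=\operatorname{diag}(0,0,1)$. The space $\mathcal L^\perp$ consists of the symmetric matrices with upper left block $[q,e]$, upper right block $-\beta\bar e$ and last entry zero, where $q\in\mathbb R$ and $e\in\mathbb C$. Thus each positive definite dual feasible matrix has the form

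$$S=C+qH(b),\qquad H(b)=\begin{pmatrix}Q&r\\r^T&0\end{pmatrix},\qquad Q=[1,b],\qquad r=-\beta\bar b,$$

with $q>0$ and $|b|<1$. The gap is $h+2zq$, and the dual objective value is $-2zq$.

Apply Lemma 2.1 with $G=\operatorname{diag}([g,0],s)$ and $c=s^2$, where $g\in\mathbb C\setminus\{0\}$ and $s>0$. This takes $\mathcal P(z,\beta)$ to $\mathcal P(|g|^2z,\ g^2\beta/(s\bar g))$ and multiplies $h$ by $s^2$. We use two cases.

- The choice $|g|^2=1/z$, $g^3\beta>0$, $s=|g\beta|$ takes $\mathcal P(z,\beta)$ to (1.2). It multiplies $h$ by $|\beta|^2/z$.
- The choice $g=\omega:=e^{2\pi i/3}$, $s=1$ is a symmetry of $\mathcal P(z,\beta)$ of order three:
$$\Omega(y,h,b,q)=(\omega y,h,\bar\omega b,q).$$

Next we rescale the Newton system so that it remains regular as $q\to0$. Block inversion gives

$$T:=qS^{-1}=\begin{pmatrix}Q^{-1}&0\\0&0\end{pmatrix}
+\frac{q}{1-q\,r^TQ^{-1}r}\begin{pmatrix}-Q^{-1}r\\1\end{pmatrix}\begin{pmatrix}-Q^{-1}r\\1\end{pmatrix}^T.$$

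So $T$ extends analytically to $q=0$, and $S\succ0$ for small $q>0$. Put $\varepsilon=q/\mu$, $\Delta X=\dot X/\varepsilon$ and $\Delta S=\mu\dot S$. Then (2.1) becomes

$$\dot X+\operatorname{sym}(X\dot ST)=T-\varepsilon X,\qquad \dot X\in\mathcal L,\quad\dot S\in\mathcal L^\perp. \tag{3.1}$$

A step of length $\alpha=\ell\varepsilon$ gives

$$X(\alpha)=X+\ell\dot X,\qquad S(\alpha)=C+q\bigl(H(b)+\ell\dot S\bigr),\qquad S^{-1}S(\alpha)=I+\ell T\dot S. \tag{3.2}$$

For $X\succ0$, system (3.1) is nonsingular even at $q=0$. Indeed, a solution of the homogeneous system satisfies $\operatorname{tr}(\dot SX\dot ST)=0$, so the first two columns of $\dot S$ vanish. Since $\dot S$ is symmetric and $\dot S_{33}=0$, we get $\dot S=0$ and $\dot X=0$.

The next lemma produces a step at $q=\varepsilon=0$ that acts as $\Omega$ and halves $q$.

**Lemma 3.1** *Let $0<\delta\le0.01$. There are $z>0$, $\ell>0$ and $\beta,b\in\mathbb C$, with $|b|<1$ and $|\beta|^2/z>1/6$, that have the following properties. Put*

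$$X=X(1,1),\quad X^+=X(\omega,1),\quad \ell\dot X=X^+-X,\quad \ell\dot S=\tfrac12H(\bar\omega b)-H(b).$$

1. *The pair $(\dot X,\dot S)$ solves (3.1) at $q=\varepsilon=0$.*
2. *At $q=0$, the eigenvalues of $I+\ell T\dot S$ are $\delta$, $1$ and $1/(4\delta)$.*
3. *$X^+\succ\delta X\succ0$.*

**Proof:** Define

$$D=\frac{6\delta}{1+2\delta+4\delta^2},\qquad B=1-D\in(0.94,1).$$

We seek $b=\omega c$, where $c=\xi+i\sqrt3\,\eta$ and $\xi^2+3\eta^2=B$. Put $Q^+=\frac12[1,\bar\omega b]$. Then

$$Q^{-1}=\frac1D[1,-b],\qquad Q^+Q^{-1}=\frac1{2D}[1-\bar\omega B,\ (\bar\omega-1)b]. \tag{3.3}$$

The second matrix has determinant $1/4$ and trace $(1+B/2)/D=\delta+1/(4\delta)$. The matrix $I+\ell T\dot S$ is block triangular, with diagonal blocks $Q^{-1}Q^+$ and $1$. This proves assertion 2.

*The off-diagonal block of (3.1).* The memberships in (3.1) hold by construction, and the $(3,3)$ entry reads $0=0$. Let $y=1$ and $d=\omega-1$. Let $f=(1-\omega/2)\beta\bar b$, which is the upper right block of $\ell\dot S$. The off-diagonal equation is

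$$2Qd+(Q^+-Q)y+f=0. \tag{3.4}$$

In complex notation this is $(\omega-2)\beta\bar b=4\omega-5+(5-6\omega)c$. We satisfy it by defining $\beta$ through

$$\beta\bar b=\frac{41-3i\sqrt3}{14}+\frac{-7+i\sqrt3}{2}\,c. \tag{3.5}$$

Set $p=z-\frac12$, $\chi=\beta-\frac12$ and $u=\chi\bar b=U+i\sqrt3\,V$. By (3.5),

$$U=\frac{41}{14}-\frac{13}4\xi-\frac34\eta,\qquad V=-\frac3{14}+\frac34\xi-\frac{15}4\eta. \tag{3.6}$$

*The upper left block of (3.1).* Let $Z$ and $Z^+$ be the upper left blocks of $X$ and $X^+$. The equation is

$$Z^+-Z+\operatorname{sym}\bigl((Z(Q^+-Q)+yf^T)Q^{-1}\bigr)=\ell Q^{-1}.$$

The Schur complements of the last entry in $X$ and $X^+$ are $P=[p,\chi]$ and $P^+=[p,\bar\omega\chi]$. Eliminating $f$ by (3.4), we obtain

$$P^++dd^T-2P+\operatorname{sym}(PQ^+Q^{-1})=\ell Q^{-1}.$$

Insert (3.3) and $dd^T=\frac32[1,-\omega]$. Multiply the first component by $2D$ and the second by $2D\bar b$. The result is

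$$D(3-2p)+p(1+B/2)+\operatorname{Re}((\omega-1)u)=2\ell,$$

$$\bigl(2D(\bar\omega-2)+1-\omega B\bigr)u-3D\bar c+pB(\bar\omega-1)=-2\ell B.$$

These two equations are equivalent to the three real equations

$$2\ell=3D+(\tfrac52B-1)p-\tfrac32(U+V), \tag{3.7}$$

$$\tfrac52Bp=3B-3\xi-4U+3V, \tag{3.8}$$

$$Bp=(11B-8)V+(B-2)U+6D\eta. \tag{3.9}$$

Equation (3.7) is the first equation, and (3.9) is the imaginary part of the second. To get (3.8), add $B$ times the first to the real part of the second and divide by $D$.

By (3.6), equations (3.8) and (3.9) read

$$Bp=\frac65B-\frac{173}{35}+\frac{49}{10}\xi-\frac{33}{10}\eta
\quad\text{and}\quad
Bp=\frac{4B-29}7+\Bigl(5B+\frac12\Bigr)\xi+\Bigl(\frac{75}2-48B\Bigr)\eta. \tag{3.10}$$

They are compatible exactly when

$$F(\eta):=12(20B-17)\eta-(25B-22)\xi+\tfrac{22}7B-4=0.$$

*Existence of a solution.* For $\eta\in[0.1,0.12]$ take $\xi=\sqrt{B-3\eta^2}$, which lies in $[0.94,1]$. Then

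$$F(0.1)\le\bigl(0.5+\tfrac{22}7\bigr)B-3.72<0,\qquad F(0.12)\ge\bigl(3.8+\tfrac{22}7\bigr)B-6.48>0.$$

Fix a zero of $F$ in this interval. Define $p$ by (3.10) and $\ell$ by (3.7). Assertion 1 holds once we know that $\ell>0$.

*The inequalities.* The ranges of $B$, $\xi$ and $\eta$ give $U<-0.2$, $0<V<0.17$ and $p<0.9$. They also give

$$B(p-|\chi|)\ge Bp-|u|\ge Bp+U-\tfrac74V
=\frac65B-\frac{459}{280}+\frac{27}{80}\xi+\frac{201}{80}\eta>0.05.$$

Hence the eigenvalues of $P$ and $P^+$ lie in $(0.05,1.8)$. In particular $X\succ0$ and $0<z<1.4$, and (3.7) gives $\ell>0$. The Schur complement of the last entry in $X^+-\delta X$ is

$$P^+-\delta P-\frac{\delta}{1-\delta}dd^T\succeq\Bigl(0.05-0.018-\frac3{99}\Bigr)I\succ0.$$

This proves assertion 3. Finally, (3.5) gives

$$|\beta|\ge|\operatorname{Re}(\beta\bar b)|=\tfrac72\xi+\tfrac32\eta-\tfrac{41}{14}>\tfrac12,$$

so $|\beta|^2/z>1/6$. $\square$

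We can now prove the first main result. It covers constant centering parameters as well as continuous adaptive rules with a positive lower bound.

**Theorem 3.1** *Consider the basic method on problem (1.2). Suppose that*

1. *$0.99\le\tau<1$;*
2. *for each $k$, $\sigma^k$ is a continuous function of $(X^k,S^k)$ with values in $[\sigma_-,1)$, where $\sigma_->0$.*

*Then there is a strictly feasible starting point for which the following statements hold.*

*(a) The sequence $\{X^k\}$ approaches a cycle of three distinct positive definite matrices, and $\lim X^k\bullet S^k>1/6$.*

*(b) The steplengths are summable. The sequence $\{S^k\}$ converges to the dual solution, and the dual objective converges with $Q_1$-factor $1/2$.*

*(c) The eigenvalues of $(S^k)^{-1}S^{k+1}$ converge to $\delta$, $1$ and $1/(4\delta)$.*

*In particular, both C1 and C2 fail.*

**Proof:** We work in the equivalent problem $\mathcal P(z,\beta)$ supplied by Lemma 3.1. Write $v=(y,h,b)\in\mathbb R^5$. Let $v_*=(1,1,b_*)$, where $b_*$ is the value of $b$ in that lemma.

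*The iteration near $v_*$.* Treat $(v,q,\varepsilon)$ as independent variables near $(v_*,0,0)$. The solution of (3.1) is analytic in them. At $(v_*,0,0)$ the eigenvalues of $T\dot S$ are real and distinct, and the smallest is negative. Therefore

$$\ell(v,q,\varepsilon)=-\tau/\lambda_{\min}(T\dot S)$$

is analytic. At $(v_*,0,0)$ it takes the value in Lemma 3.1. Throughout a small neighborhood we have $X+\ell\dot X\succ\delta X\succ0$ and $\ell\varepsilon<1$. So when $q>0$ and $\varepsilon=q/\mu$, Step 3 selects exactly $\alpha=\ell\varepsilon$.

Let $[\dot q,\dot e]$ be the upper left block of $\dot S$. By (3.2), the new dual coordinates are

$$q^+=(1+\ell\dot q)q,\qquad b^+=\frac{b+\ell\dot e}{1+\ell\dot q}.$$

Thus $v^+$ and $q^+/q$ are analytic in $(v,q,\varepsilon)$. At $(v_*,0,0)$ their values are $\Omega v_*$ and $1/2$.

Let $\zeta_k=\Omega^{-k}v_k-v_*$. For $h\ge1/2$ we have $\mu\ge\sigma_-/6$, so $0<\varepsilon\le6q/\sigma_-$. For small $|\zeta_k|$ and small $q_k>0$, the iteration therefore has the form

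$$\zeta_{k+1}=A\zeta_k+N_k(\zeta_k,q_k),\qquad q_{k+1}=\rho_k(\zeta_k,q_k)\,q_k. \tag{3.11}$$

Here $A$ is a fixed matrix and $N_k$, $\rho_k$ are continuous. For a constant $K$ independent of $k$,

$$|N_k(\zeta,q)|\le K(|\zeta|^2+q),\qquad|\rho_k(\zeta,q)-\tfrac12|\le K(|\zeta|+q).$$

*A decaying solution of (3.11).* We use the Lyapunov–Perron construction. Choose $\vartheta\in(1/2,1)$ different from the modulus of every eigenvalue of $A$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $\vartheta$. For a sequence $f=\{f_k\}_{k\ge0}$ put $\|f\|=\sup_k\vartheta^{-k}|f_k|$ and

$$(\mathcal Gf)_k=\sum_{0\le j<k}A^{k-1-j}\Pi_-f_j-\sum_{j\ge k}A^{k-1-j}\Pi_+f_j,$$

where negative powers are taken on the range of $\Pi_+$. Summing geometric series gives $\|\mathcal Gf\|\le K'\|f\|$ for some constant $K'$. Moreover,

$$(\mathcal Gf)_{k+1}=A(\mathcal Gf)_k+f_k.$$

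Fix a small $R>0$ and any $q_0\in(0,R^2]$. Given a sequence $\zeta$ with $\|\zeta\|\le R$, define $q_k$ by the second equation of (3.11). For small $R$ we have $0<\rho_k\le\vartheta$, so $0<q_k\le R^2\vartheta^k$. The sequence $N(\zeta)=\{N_k(\zeta_k,q_k)\}$ then has norm at most $2KR^2$.

If also $2KK'R\le1$, the map $\zeta\mapsto\mathcal GN(\zeta)$ sends the ball $\|\zeta\|\le R$ into itself. In the topology of componentwise convergence this convex ball is compact, and the map is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point. It solves (3.11), so it describes a run of the basic method from a strictly feasible point, and $\zeta_k\to0$.

*Conclusions.* We have $\bar\omega^ky_k\to1$, $h_k\to1$, $q_{k+1}/q_k\to1/2$ and $\alpha^k=O(q_k)$. Returning to (1.2) multiplies the limiting gap by $|\beta|^2/z>1/6$. This proves (a) and (b). Statement (c) follows from (3.2) and Lemma 3.1. Finally, C2 fails because $\det(X^kS^k)\to0$ while the gap has a positive limit. $\square$

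The proof is unchanged if $\tau$ is an analytic function of the gap near its limit, with value $1-\delta$ at the limit. It also uses the hypothesis on $\sigma^k$ only near the cycle. It therefore applies to the rule used in the experiments of [4],

$$\sigma^k=\min(0.2,\ \bar C\,X^k\bullet S^k),\qquad\tau^k=\max(0.8,\ 1-\bar C\,X^k\bullet S^k),$$

once the objective of (1.2) is scaled so that $\bar C$ times the limiting gap equals $\delta$.

## 4 Convergence under a Bound on the Tapia Indicator

In Theorem 3.1 the largest eigenvalue of the dual Tapia indicator tends to a limit of at least $25$. We now show that the method cannot fail without large values of this indicator.

Throughout this section $1<\Lambda<4$ and $\kappa=\min\{1,(4-\Lambda)/2\}$. Let $w_1\le\dots\le w_n$ be the eigenvalues of $XS$, and put $s_m=w_1+\dots+w_m$. Let $s_m(\alpha)$ be the same sum for $X(\alpha)S(\alpha)$.

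The centering term adds $m\alpha\mu$ to $s_m$. The following lemma limits how much of this gain can be lost to the larger eigenvalues.

**Lemma 4.1** *Let $(X,S)$ be strictly feasible, let $\alpha\in[0,\kappa/2]$ satisfy (2.2), and put $t=\alpha\mu$. Then for $m=1,\dots,n$,*

$$s_m(\alpha)\ge(1-\alpha)s_m+mt-\frac{\alpha^2}4s_n-\frac{2t}\kappa\sum_{j>m}\min\Bigl\{1,\frac t{w_j}\Bigr\}. \tag{4.1}$$

**Proof:** By Lemma 2.1 we may take $S=I$ and $X=W=\operatorname{diag}(w_1,\dots,w_n)$. Put $a=1-\alpha/2$ and $\Gamma=S(\alpha)/a$. Since $a(4-\kappa)\ge4-2\kappa\ge\Lambda$, we have

$$0\prec\Gamma\preceq(4-\kappa)I.$$

Equation (2.1) gives $X(\alpha)=tI+a\operatorname{sym}(W(2I-\Gamma))$. Define

$$E=\tfrac12\Gamma^{1/2}(3I-\Gamma),\qquad E'=\tfrac12\Gamma^{1/2}(\Gamma-I).$$

Then $E+E'=\Gamma^{1/2}$ and $E-E'=\Gamma^{1/2}(2I-\Gamma)$. The product $X(\alpha)S(\alpha)$ is therefore similar to

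$$M:=S(\alpha)^{1/2}X(\alpha)S(\alpha)^{1/2}=at\Gamma+a^2(EWE-E'WE')\preceq at\Gamma+a^2EWE. \tag{4.2}$$

The number $4$ enters through the identity

$$I-E^2=\tfrac14(\Gamma-I)^2(4I-\Gamma)\succeq\tfrac\kappa4(\Gamma-I)^2. \tag{4.3}$$

In particular, $E$ is a contraction.

Let $\mathcal V$ be spanned by orthonormal eigenvectors for the $n-m$ largest eigenvalues of $M$. Take the singular value decomposition of $E$ restricted to $\mathcal V$. It gives an orthonormal basis $v_{m+1},\dots,v_n$ of $\mathcal V$ and orthonormal vectors $u_{m+1},\dots,u_n$ with

$$Ev_j=\sqrt{1-e_j}\,u_j,\qquad1\ge e_{m+1}\ge\dots\ge e_n\ge0.$$

Von Neumann's trace inequality gives

$$\sum_{j>m}v_j^TEWEv_j=\sum_{j>m}(1-e_j)u_j^TWu_j\le\sum_{j>m}(1-e_j)w_j.$$

By (4.3),

$$v_j^T\Gamma v_j\le1+\|(\Gamma-I)v_j\|\le1+2\sqrt{e_j/\kappa}.$$

Substituting these bounds in (4.2), we obtain

$$s_n(\alpha)-s_m(\alpha)\le\sum_{j>m}\Bigl(a^2w_j+t+\bigl[2at\sqrt{e_j/\kappa}-a^2e_jw_j\bigr]\Bigr).$$

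The expression in brackets is at most $2t/\sqrt\kappa$. Completing the square shows that it is also at most $t^2/(\kappa w_j)$. Hence it is at most $(2t/\kappa)\min\{1,t/w_j\}$. Now use $a^2=1-\alpha+\alpha^2/4$ and $s_n(\alpha)=(1-\alpha)s_n+nt$. $\square$

The second main result follows by bounding all the sums $s_m$ from below at once.

**Theorem 4.1** *Apply Algorithm 2.1 to any problem (1.1), from any strictly feasible point. Suppose that*

1. *$0<\tau<1$ and $1<\Lambda<4$;*
2. *$0<\sigma_-\le\sigma^k\le\sigma_+<1$ for all $k$.*

*Define*

$$\nu=1+\frac9\kappa\Bigl(1+\ln\frac2{\delta^2}\Bigr),\qquad
\gamma=\min\Bigl\{\frac{n\lambda_{\min}(X^0S^0)}{X^0\bullet S^0},\ \frac{\kappa\sigma_-^2\delta^2}8\Bigr\}.$$

*Then for every $k$,*

$$\lambda_{\min}(X^kS^k)\ge\frac{\gamma}{n^\nu}\cdot\frac{X^k\bullet S^k}n,\qquad
\alpha^k\ge\frac{\gamma\min\{\tau,\Lambda-1\}}{4n^\nu}. \tag{4.4}$$

*Consequently C1 and C2 hold, and the gap converges $Q$-linearly. For $0<\epsilon<1$, we have $X^k\bullet S^k\le\epsilon\,X^0\bullet S^0$ as soon as*

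$$k\ge\frac{4n^\nu\ln(1/\epsilon)}{\gamma(1-\sigma_+)\min\{\tau,\Lambda-1\}}.$$

**Proof:** Put $L=2/\delta^2$ and $\theta_m=\gamma(m/n)^\nu$. We prove by induction that every iterate satisfies

$$s_m\ge m\theta_m\,\frac{s_n}n,\qquad m=1,\dots,n. \tag{4.5}$$

The starting point satisfies (4.5) by the choice of $\gamma$. Assume (4.5) at iteration $k$, and scale so that $s_n=n$. Then $\mu=\sigma^k$ and $w_j\ge s_j/j\ge\theta_j$. Fix $m$.

*Short steps.* We claim that

$$s_m(\alpha)\ge m\theta_m+\tfrac12mt\qquad\text{whenever }0\le\alpha\le\alpha^k\text{ and }t=\alpha\sigma^k\le L\theta_m. \tag{4.6}$$

Such an $\alpha$ satisfies (2.2). Since $L\gamma\le\kappa\sigma_-^2/4$, it also satisfies $\alpha\le\kappa/2$, so Lemma 4.1 applies. We bound the three losses in (4.1). First,

$$(1-\alpha)s_m\ge m\theta_m-mt\,\frac{\gamma}{\sigma_-}\ge m\theta_m-\frac{mt}8.$$

Second, because $n\theta_m\le m\gamma$,

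$$\frac{\alpha^2n}4\le\frac{tL\theta_mn}{4\sigma_-^2}\le\frac{mt}{16}.$$

Third,

$$\sum_{j>m}\min\Bigl\{1,\frac t{w_j}\Bigr\}
\le\sum_{j>m}\min\Bigl\{1,L\Bigl(\frac mj\Bigr)^\nu\Bigr\}
\le m\int_1^\infty\min\{1,Lx^{-\nu}\}\,dx
=m\Bigl(\frac{\nu L^{1/\nu}}{\nu-1}-1\Bigr).$$

The choice of $\nu$ gives

$$\ln\frac{\nu L^{1/\nu}}{\nu-1}\le\frac{1+\ln L}{\nu-1}=\frac\kappa9\le\ln\Bigl(1+\frac\kappa8\Bigr).$$

So the last loss in (4.1) is at most $mt/4$. The three losses total at most $7mt/16$, which proves (4.6).

*The actual step.* If $\alpha^k\sigma^k\le L\theta_m$, then (4.6) gives $s_m(\alpha^k)\ge m\theta_m$. Otherwise let $\alpha'=L\theta_m/\sigma^k<\alpha^k$. The matrix $X(\alpha')$ is a convex combination of $X$ and $X(\alpha^k)$, and $X\preceq X(\alpha^k)/\delta$. Hence $X(\alpha^k)\succeq\delta X(\alpha')$, and likewise $S(\alpha^k)\succeq\delta S(\alpha')$.

The ordered eigenvalues of a product of two positive definite matrices are monotone in each factor. Therefore, by (4.6),

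$$s_m(\alpha^k)\ge\delta^2s_m(\alpha')\ge\tfrac12\delta^2mL\theta_m=m\theta_m.$$

Since $s_n(\alpha^k)\le n$, inequality (4.5) holds at iteration $k+1$ in both cases. Its instance $m=1$ is the first bound in (4.4).

*The steplength.* Take $S=I$, $X=W$ and $s_n=n$, and put $Y=\sigma^kI-W$. Since $\theta_j=j^\nu\theta_1$ and $\nu\ge2$,

$$\|W^{-1/2}Y\|_F^2\le\sum_j\Bigl(\frac1{w_j}+w_j\Bigr)\le\frac2{\theta_1}+n\le\frac4{\theta_1}.$$

Equation (2.1) reads $\Delta X=Y-\operatorname{sym}(W\Delta S)$. Its inner product with $\Delta S$ gives $\|W^{1/2}\Delta S\|_F^2=Y\bullet\Delta S$. By the Cauchy–Schwarz inequality, $\|W^{1/2}\Delta S\|_F\le2/\sqrt{\theta_1}$. Using $w_1\ge\theta_1$, we conclude that

$$\|\Delta S\|_2\le\frac2{\theta_1},\qquad\|W^{-1/2}\Delta XW^{-1/2}\|_2\le\frac4{\theta_1}.$$

Thus $\alpha=\theta_1\min\{\tau,\Lambda-1\}/4$ satisfies (2.2), which proves the second bound in (4.4). By (2.3), each step multiplies the gap by at most $1-(1-\sigma_+)\alpha^k$. The remaining assertions follow. $\square$

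The exponent $\nu$ is large, and the bound does not compete with those of methods that enforce a neighborhood. Its interest is that a ratio test with constant thresholds is polynomial at all. The additional test needs only the largest eigenvalue of the matrix $S^{-1}\Delta S$, whose smallest eigenvalue is already required. When no strictly feasible point is known, the theorem can be applied to the self-dual embedding of de Klerk, Roos and Terlaky [3], which supplies a central starting point.

The theorem also gives a convergence criterion for the unmodified method.

**Corollary 4.1** *Let the basic method start from a strictly feasible point, with $0<\tau<1$ and $0<\sigma_-\le\sigma^k\le\sigma_+<1$. If*

$$\limsup_{k\to\infty}\lambda_{\max}\bigl((S^k)^{-1}S^{k+1}\bigr)<4,$$

*then C1 and C2 hold and the gap converges $Q$-linearly. The statement becomes false if $4$ is replaced by any number greater than $25$.*

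**Proof:** Choose $\Lambda\in(1,4)$ above the limit superior. From some iteration on, the steplengths coincide with those of Algorithm 2.1 for this $\Lambda$, so Theorem 4.1 applies from there. The last assertion follows from Theorem 3.1 with $\tau=0.99$. $\square$

## 5 An Example with Infeasible Iterates

The experiment in [4] used infeasible iterates, and the residual and the gap vanished together. In the infeasible version of Algorithm 2.1 the start is any positive definite pair, and Step 2 requires $X+\Delta X\in X_0+\mathcal L$ and $S+\Delta S\in C+\mathcal L^\perp$. We show that Theorem 4.1 does not extend to convergence from arbitrary starts. In fact C1 and C2 can both hold while the limit is infeasible.

The example does not depend on the choice of direction. The HKM, Nesterov–Todd (NT) [12] and Alizadeh–Haeberly–Overton (AHO) [1] directions all belong to the Monteiro–Zhang family [14], defined by

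$$\operatorname{sym}\bigl(G(\Delta X\,S+X\,\Delta S+XS-\mu I)G^{-1}\bigr)=0$$

for a nonsingular $G$. Suppose that $XS$ is a multiple of $I$. Then the inner factor equals $KS$, where $K$ is the symmetric residual of (2.1). The equation is a Lyapunov equation for $GKG^T$ with a positive definite coefficient, and it forces $K=0$. So, as is well known, the directions coincide at such points.

Consider

$$\text{minimize }X_{11}\quad\text{subject to}\quad X_{12}=b,\quad X_{22}=1,\quad X\succeq0, \tag{5.1}$$

whose dual affine constraint is $S_{11}=1$. This $2\times2$ problem is strictly feasible and has a unique, strictly complementary solution.

**Proposition 5.1** *Let $0<\tau<1$, $b\ge1+2/\tau$ and $2\le\Lambda\le\infty$. Apply the infeasible version of Algorithm 2.1 to (5.1) from $X^0=S^0=I$, with any Monteiro–Zhang direction and any $\sigma^k\in(0,1)$. Then every $X^kS^k$ is a multiple of $I$, and the gap tends to zero with $Q_1$-factor exactly $1-\tau^2$. The iterates converge to a pair with $X_{12}\le b-1$.*

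**Proof:** We show by induction that the iterates have the form

$$X=\begin{pmatrix}x^2+w&x\\x&1\end{pmatrix},\qquad S=\operatorname{adj}X,\qquad0<w\le1,\qquad r:=b-x\ge1.$$

At such a point $XS=wI$. The pair

$$\Delta X=\begin{pmatrix}2xr-(1-\sigma^k)w&r\\r&0\end{pmatrix},\qquad\Delta S=\operatorname{adj}\Delta X$$

satisfies the affine conditions and $\Delta X\,S+X\,\Delta S=(\sigma^k-1)wI$. It is therefore the Newton direction. We have $S(\alpha)=\operatorname{adj}X(\alpha)$ and

$$\det X(\alpha)=\bigl(1-\alpha(1-\sigma^k)\bigr)w-\alpha^2r^2.$$

The positive root $\hat\alpha$ of this polynomial is the step to the boundary for both matrices, and $\hat\alpha\le\sqrt w/r\le1$. The two eigenvalues of $S^{-1}\Delta S$ have the negative sum $\sigma^k-1$, so $S(\tau\hat\alpha)\preceq(1+\tau)S$. Hence the cap is inactive and $\alpha^k=\tau\hat\alpha$. Substitution gives

$$w^+=\bigl(1-\tau^2-\tau(1-\tau)(1-\sigma^k)\hat\alpha\bigr)w,\qquad0<x^+-x\le\tau\sqrt w. \tag{5.2}$$

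It follows that $w_k\le(1-\tau^2)^k$ and

$$x_k\le\frac{\tau}{1-\sqrt{1-\tau^2}}\le\frac2\tau\le b-1.$$

This completes the induction and shows that the iterates converge. Since $\hat\alpha\to0$, equation (5.2) gives $w_{k+1}/w_k\to1-\tau^2$. $\square$

This is a counterpart, for a linear problem over a convex cone, of the stalling found by Wächter and Biegler [13]. For the uncapped method, separate primal and dual steplengths would not help, because they are equal at every iteration. The starting point does not dominate the solution, which is what the polynomial bounds for infeasible methods require [14].

## 6 Conclusion

For the basic feasible HKM method with $\tau\ge0.99$, a positive centering parameter and a ratio test guarantee neither of the hypotheses used in [4], even on a strictly complementary problem of order three. Capping the dual Tapia indicator at a constant in $(1,4)$ yields both hypotheses for every fixed step fraction, provided that the centering parameters stay away from $0$ and $1$. It also yields a polynomial bound from a well-centered start.

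The starting points in Theorem 3.1 are poorly centered, and we do not claim that they fill an open set. We have not decided whether the basic method can fail for every step fraction, or from a point on the central path. The best constant in Corollary 4.1 lies between $4$ and $25$. None of our results concerns Mehrotra-type correctors.
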